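\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\mA}{\mathbb A}
\newcommand{\mC}{\mathbb C}
\newcommand{\mM}{\mathbb M}
\newcommand{\mS}{\mathbb S}
\newcommand{\mY}{\mathbb Y}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cU}{\mathcal U}
\newcommand{\fm}{\mathfrak m}
\newcommand{\fs}{\mathfrak s}
\newcommand{\fg}{\mathfrak g}
\newcommand{\be}{\mathbf e}
\newcommand{\eps}{\varepsilon}
\newcommand{\avg}[1]{\langle #1\rangle}
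\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Div}{div}

\title{Attainable conductivity and stiffness of porous thermoelastic materials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which combinations of solid fraction, conductivity and stiffness can be obtained, up to closure, by perforating an isotropic thermoelastic solid periodically with adiabatic, traction-free pores. In the plane we give the complete answer, for all anisotropies and for temperature-dependent parameters: a material is attainable exactly when some sequential laminate of rank at most three has the same conductivity tensor, no more mass and no less stiffness. In space we determine all isotropic combinations for Poisson's ratios in $[0,3/7]$, and show that this description fails for every other ratio. For every Poisson's ratio we also determine all anisotropic combinations in space to leading order as the conductivity tends to zero.
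\end{abstract}

\section{Introduction}
A part that works next to hot gas has two tasks. It must carry its load, and it must conduct or hold back heat so that its temperature, and with it the stiffness of the alloy, stays acceptable. One geometry has to serve both, since every path for force is also a path for heat.

Dambrine, Harbrecht and Karnaev \cite{DHK} optimize the shape of such a part. Their model couples a quasilinear heat equation to elasticity with temperature-dependent parameters, and they improve a given shape by means of its shape derivative. They point out that an optimal shape need not exist. The usual reason is that ever finer perforations keep lowering the cost, and the usual remedy is to admit porous materials as designs \cite{Allaire}. For a coupled problem this requires the set of all triples of solid fraction, conductivity tensor and stiffness tensor that come from \emph{one and the same} microstructure. This set is the joint $G$-closure. The separate closures for heat and for elasticity do not determine it. They do not say, for instance, how stiff a good insulator can be.

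In this article we study the joint $G$-closure of an isotropic, linearly elastic solid with periodic, sealed pores. Sealed means that no heat crosses the pore walls, in contrast to the holes in \cite{DHK}, which are exposed to the surrounding medium. We prove three results.
\begin{itemize}
\item In the plane we determine the whole set at every solid fraction in $(0,1)$, for all temperatures at once and without any symmetry assumption (Theorem~\ref{th:plane}).
\item In space we determine the whole set to leading order in the limit of small conductivity, again without symmetry and for every Poisson's ratio $\nu$ (Theorem~\ref{th:insulators}).
\item In space, and for $0\le\nu\le 3/7$, we determine all its isotropic elements at every solid fraction in $(0,1)$. At given conductivity, one Hashin--Shtrikman material then maximizes both elastic moduli. For every other $\nu$ this is false at small conductivity (Theorem~\ref{th:space}).
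\end{itemize}
The alloy in \cite{DHK} has $\nu=0.3$, so all three results apply to it.

Inequalities between conductivity and stiffness are known as cross-property bounds. Milton \cite{Milton84} related the bulk modulus to the conductivity by using the fields of one problem as trial fields in the other, and our argument starts from this idea. For isotropic two-phase composites, Gibiansky and Torquato bounded both moduli in the plane \cite{GT93} and the bulk modulus in space \cite{GT96,GT98}, and showed that parts of their bounds are attained. Tahmassebpur and Arias \cite{TA} recently obtained translation bounds between conductivity and shear modulus for isotropic two-phase composites in space. We have not compared the void limit of their bounds with ours, and we claim no priority for the isotropic inequalities taken one at a time. For anisotropic porous media there are approximate correlations \cite{SK}. Our contribution is an inequality between the full tensors, together with constructions that yield the exact descriptions above.

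For elasticity alone, the closure of a solid with voids was described in part by Milton, Briane and Harutyunyan \cite{MBH} and completely by Bogdan \cite[Thm.~8]{Bogdan}. His key operation makes a material yield to one chosen strain without weakening it otherwise. We need this operation with the additional property that the conductivity does not change, and we give a full proof of that version. It uses sliding interfaces made of thin plates, a device found in \cite{MBH} and in the work of Chen \cite{Chen}.

Section~\ref{sec:problem} states the model and the problem. Section~\ref{sec:bounds} derives the cross-property inequality, and Section~\ref{sec:real} constructs the microstructures. The two are combined in Section~\ref{sec:results}, which contains the theorems and an application to density methods. Section~\ref{sec:conclusion} lists what remains open.

\section{Problem formulation}\label{sec:problem}

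\subsection{Notation}
Let $d\in\{2,3\}$, let $Y=\R^d/\Z^d$, and let $\avg{\cdot}$ be the mean over $Y$. We write $\be_i$ for the coordinate vectors, $\Sym$ for the symmetric $d\times d$ matrices, $a\odot b=\sym(a\otimes b)$, and $P_n=I-n\otimes n$ for a unit vector $n$. A self-adjoint map $L$ is identified with its quadratic form $L[x]=Lx\cdot x$. Inequalities between such maps are meant in the sense of forms.

As in \cite{DHK}, the solid has heat capacity $\rho(T)>0$ per volume, conductivity $k(T)>0$, thermal stress tensor $\mathbf B(T)$ and stiffness
\[
\mC(T)e=2\mu e+\lambda(\tr e)I,\qquad
\mu=\frac{E}{2(1+\nu)},\qquad \lambda=\frac{E\nu}{(1+\nu)(1-2\nu)}.
\]
Here $E=E(T)>0$ and $\nu=\nu(T)\in(-1,1/2)$ depend on the temperature $T$. For $d=2$ this is plane strain. The bulk modulus is $\kappa=\lambda+2\mu/d$. Whenever $T$ is not displayed, it is fixed.

The energy of a thin plate with unit normal $n$ is, for $F\in\R^{d\times d}$,
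\begin{equation}\label{eq:plate}
\mC_n[F]:=\min_{b\in\R^d}\mC[\sym F+b\odot n]
=\max_{\tau\in\Sym,\ \tau n=0}\big(2\tau:F-\mC^{-1}[\tau]\big).
\end{equation}
If $d=2$ and $t\perp n$ is a unit vector, then
\begin{equation}\label{eq:plate2}
\mC_n[F]=E'\,(t\cdot Ft)^2,\qquad E':=E/(1-\nu^2).
\end{equation}

We use two changes of variables. For a matrix $0\le K<I$ we put
\[
X(K):=K(I-K)^{-1}.
\]
For a form $\mY\ge0$ on $\Sym$ we put
\begin{equation}\label{eq:Lambda}
\Lambda(\mY)[e]:=\min_{e'\in\Sym}\big(\mC[e-e']+\mY[e']\big),
\quad\text{that is,}\quad \Lambda(\mY)=\mC-\mC(\mC+\mY)^{-1}\mC .
\end{equation}
If $\mY>0$, then $\Lambda(\mY)=(\mC^{-1}+\mY^{-1})^{-1}$. The map $\Lambda$ is a homeomorphism from $\{\mY\ge0\}$ onto $\{0\le\mA<\mC\}$, and both it and its inverse preserve order. We write $\Lambda_T$ when the temperature matters.

\subsection{Governing equations}
A \emph{cell} is a measurable set $\omega\subset Y$, occupied by the solid. Its relative conductivity and its stiffness are
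\begin{equation}\label{eq:cell}
K_\omega[a]=\inf_{\varphi\in H^1(Y)}\int_\omega|a+\nabla\varphi|^2,\qquad
\mA_\omega(T)[e]=\inf_{v\in H^1(Y)^d}\int_\omega\mC(T)[e+\eps(v)],
\end{equation}
where $\eps(v)=\sym\nabla v$. With $\theta=|\omega|$ we have $K_\omega\le\theta I$ and $\mA_\omega\le\theta\mC$.

A body $D$ made of such a porous material is modelled by the homogenized form of the equations in \cite{DHK}:
\begin{equation}\label{eq:model}
\begin{gathered}
\theta\rho(T)\partial_tT-\Div\big(k(T)K_\omega\nabla T\big)=\theta Q,\\
-\Div\sigma=\theta f,\qquad
\sigma=\mA_\omega(T)\big(\eps(u)+(T-T_{\rm in})\,\mC(T)^{-1}\mathbf B(T)\big).
\end{gathered}
\end{equation}
The heat source $Q$, the body force $f$ and the initial temperature $T_{\rm in}$ are given. Heat exchange and surface loads act on the outer boundary $\partial D$. We take \eqref{eq:model} as the model; our theorems concern its coefficients \eqref{eq:cell}.

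\subsection{The set of admissible designs}
In the homogenization approach to shape optimization, the cell may vary from point to point in $D$. It enters \eqref{eq:model} only through $(\theta,K_\omega,\mA_\omega)$. Whatever the objective and the thermal cycle are, the design variable therefore takes its values in the following set.

\begin{definition}[Joint $G$-closure]
The set $\cG$ is the closure of the set of triples $(|\omega|,K_\omega,\mA_\omega)$, where $\omega$ ranges over all cells.
\end{definition}

We shall see in Lemma~\ref{lem:mix} that $\cG$ does not change if only connected cells with finitely many disjoint cubic pores are admitted.

\section{Cross-property bounds}\label{sec:bounds}
The bounds of Avellaneda \cite{Avellaneda} control the stiffness of a composite through the Fourier spectrum of its indicator function. We use the spectrum of the heat flux instead. It determines the conductivity exactly, and it still controls the stiffness.

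\subsection{Basic identities}

\begin{lemma}\label{lem:flux}
Let $\omega$ be a cell with $\theta=|\omega|$ and $K=K_\omega<I$, and let $X=X(K)$. There is a field $M\in L^2(Y;\R^{d\times d})$ with zero mean and divergence-free rows such that
\begin{equation}\label{eq:flux}
\avg{MM^\top}=X,\qquad \avg{1_\omega M}=(1-\theta)X,\qquad \avg{Mj}=\avg{j}
\end{equation}
for every divergence-free $j\in L^2(Y)^d$ that vanishes outside $\omega$.
\end{lemma}

\begin{proof}
The fields $j$ in the statement form the orthogonal complement, in $L^2(\omega)^d$, of the periodic gradients. Let $j_a$ be the orthogonal projection of the constant $a$ onto this space, extended by zero. Then $\avg{j_a\cdot j}=a\cdot\avg j$ for all such $j$, and $K[a]=\avg{|j_a|^2}$. Define $J$ by $J^\top a=j_a$. We obtain $\avg{Jj}=\avg j$ and $\avg J=\avg{JJ^\top}=K$. The field $M=(I-K)^{-1}(J-K)$ has all the stated properties.
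\end{proof}

\begin{definition}\label{def:cone}
The cone $\cC$ consists of the pairs $(X,q)$ of a matrix and a quadratic form on $\R^{d\times d}$ that are finite sums
\begin{equation}\label{eq:cone}
X=\sum_jM_jM_j^\top,\qquad q[F]=\sum_j\mC_{n_j}[FM_j],
\end{equation}
with unit vectors $n_j$ and matrices $M_j\in\R^{d\times d}$ satisfying $M_jn_j=0$. For $e\in\Sym$ we put
\[
q^\flat[e]:=\min_{W=-W^\top}q[e+W].
\]
\end{definition}

The single terms with $|M_j|=1$ form a compact set on which $\tr X=1$. Hence $\cC$ is closed, it contains convergent series and averages of its elements, and $q[F]\le C\,(\tr X)|F|^2$ with $C$ depending only on $\mC$.

\begin{lemma}[Cross-property inequality]\label{lem:bound}
Let $(\theta,K,\mA)\in\cG$ with $K<I$, and let $X=X(K)$. Then
\begin{equation}\label{eq:mass}
(1-\theta)\tr X\le(d-1)\theta,
\end{equation}
and there is a form $q$ with $(X,q)\in\cC$ such that $\mA\le\Lambda(q^\flat)$. Equivalently,
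\begin{equation}\label{eq:bound}
\mA[e]\le\mC[e-\sym F]+q[F]\qquad\text{for all }e\in\Sym,\ F\in\R^{d\times d}.
\end{equation}
\end{lemma}

\begin{proof}
By the properties of $\cC$ just noted, \eqref{eq:mass} and \eqref{eq:bound} pass to limits. It therefore suffices to treat a cell $\omega$. Take $M$ from Lemma~\ref{lem:flux}. Its Fourier coefficients satisfy $\widehat M(\xi)\xi=0$. Put
\[
q[F]=\sum_{\xi\in\Z^d\setminus\{0\}}\Big(\mC_{\xi/|\xi|}\big[F\operatorname{Re}\widehat M(\xi)\big]
+\mC_{\xi/|\xi|}\big[F\operatorname{Im}\widehat M(\xi)\big]\Big).
\]
Parseval's identity and \eqref{eq:flux} show that $(X,q)\in\cC$.

Fix $e$. Minimize the elastic energy in \eqref{eq:cell} over the closure of the admissible strains in $L^2(\omega;\Sym)$, and let $\sigma$ be the stress of the minimizer, extended by zero. It is symmetric and divergence-free, and with $\Sigma=\avg\sigma$ we have
\[
\mA[e]=2\Sigma:e-\avg{\mC^{-1}[\sigma]}.
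\]
The last identity in \eqref{eq:flux} applies to the columns of $\sigma$. It gives $\avg{M\sigma}=\Sigma$, and so $\Sigma:F=\avg{\sigma:FM}$ for every matrix $F$. We expand this mean in a Fourier series. There is no constant term, and $\widehat\sigma(\xi)\xi=0$. Applying \eqref{eq:plate} to the real and imaginary parts of each mode, we find
\[
2\Sigma:F\le q[F]+\avg{\mC^{-1}[\sigma]}-\mC^{-1}[\Sigma].
\]
Consequently,
\[
\mA[e]\le 2\Sigma:(e-\sym F)-\mC^{-1}[\Sigma]+q[F]\le\mC[e-\sym F]+q[F].
\]

Inequality \eqref{eq:mass} is the classical trace bound for conductivity. Here it follows from $|\tr\widehat M(\xi)|^2\le(d-1)|\widehat M(\xi)|^2$, since
\[
(1-\theta)\tr X=\avg{(1_\omega-\theta)\tr M}\le\big(\theta(1-\theta)\big)^{1/2}\big((d-1)\tr X\big)^{1/2}.\qedhere
\]
\end{proof}

\subsection{Reduction in the plane}
Sequential laminates correspond to the choice $M_j=\sqrt{m_j}\,P_{n_j}$ in \eqref{eq:cone}; see Lemma~\ref{lem:elementary}. In the plane, no other choice is better.

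\begin{lemma}\label{lem:plane}
Let $d=2$ and $(X,q)\in\cC$. There are numbers $m_1,m_2,m_3\ge0$ and unit vectors $t_1,t_2,t_3$ such that
\[
X=\sum_{i=1}^3m_i\,t_i\otimes t_i,\qquad
q^\flat[e]\le E'\sum_{i=1}^3m_i(t_i\cdot et_i)^2\quad\text{for all }e\in\Sym.
\]
\end{lemma}

\begin{proof}
Put $A_j=M_j^\top$. Since $M_jn_j=0$, we have $A_j=n_j^\perp\otimes c_j$ for some vector $c_j$. By \eqref{eq:plate2},
\begin{equation}\label{eq:three}
X=\sum_jA_j^\top A_j,\qquad q[F]=E'\sum_j(A_j:F)^2,\qquad \sum_j\det A_j=0.
\end{equation}
All three sums are quadratic. They do not change if the list $(A_j)$ is replaced by $(\sum_lO_{jl}A_l)$ with an orthogonal matrix $O$. We call this a rotation of the list.

The skew matrices form a line. After a rotation of the list we may thus assume that all $A_j$ with $j\ge2$ are symmetric. Suppose that $A_1$ is not. Then for each $e$ there is a skew $W$ with $A_1:(e+W)=0$, so that $q^\flat[e]\le E'\sum_{j\ge2}(A_j:e)^2$. We replace $A_1$ by a symmetric square root of $A_1^\top A_1$, and choose the signs of its eigenvalues so that its determinant is $\det A_1$. In either case we now have a list of symmetric matrices for which the first and third identities in \eqref{eq:three} hold, and
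\[
q^\flat[e]\le E'\sum_j(A_j:e)^2.
\]

Since $\dim\Sym=3$, a further rotation leaves at most three nonzero entries. If some determinant is nonzero, then two entries have determinants of opposite signs. By the intermediate value theorem, a rotation of these two makes one of them singular. After finitely many such steps every entry is symmetric and singular, that is, of the form $\pm\sqrt{m_i}\,t_i\otimes t_i$.
\end{proof}

The last paragraph of the proof recovers the known fact that three lamination directions suffice in the plane \cite{AM}.

\subsection{Isotropic pairs in space}
Let $d=3$. A rotation $R$ acts on $\cC$ by $M_j\mapsto RM_jR^\top$ and $n_j\mapsto Rn_j$. It maps $X$ to $RXR^\top$ and $q$ to $F\mapsto q[R^\top FR]$. A pair is \emph{isotropic} if it is invariant under this action. For $s\in[0,1]$ put
\begin{equation}\label{eq:ab}
a_s=\frac{1-\nu^2}{(1-2\nu)(1+\nu-2s\nu)},\qquad
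b_s=\frac{10(1-\nu)}{7-5\nu+s(7\nu-3)}.
\end{equation}
Let $\mY_s$ be the isotropic tensor with bulk modulus $\kappa/a_s$ and shear modulus $\mu/b_s$.

\begin{lemma}\label{lem:iso}
If $(xI,q)\in\cC$ is isotropic, then $q^\flat\le x\mY_s$ for some $s\in[0,1]$. Conversely, for all $x\ge0$ and $s\in[0,1]$ there is an isotropic pair $(xI,q)\in\cC$ with $q^\flat=x\mY_s$. For $s=0$ it can be taken as a finite sum $\sum_im_i(P_{n_i},\mC_{n_i})$ with $m_i\ge0$ and $\sum_im_i=3x/2$.
\end{lemma}

\begin{proof}
For an isotropic form $q$, the multiples of $I$, the trace-free symmetric matrices and the skew matrices are mutually orthogonal. Thus $q^\flat$ is the restriction of $q$ to $\Sym$. Its bulk modulus is $q[I]/9$ and its shear modulus is $\frac1{10}\sum_{i=1}^5q[e_i]$, where $(e_i)$ is an orthonormal basis of the trace-free symmetric matrices. Both expressions are unchanged by rotations of $q$.

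We evaluate them for one term of \eqref{eq:cone} with $n=\be_3$. Consider the following matrices, extended by zero to size $3\times3$:
\[
\tau_0=\tfrac1{\sqrt2}\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad
\tau_1=\tfrac1{\sqrt2}\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad
\tau_2=\tfrac1{\sqrt2}\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad
\tau_3=\tfrac1{\sqrt2}\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
\]
By \eqref{eq:plate},
\[
\mC_n[F]=\frac E{1-\nu}(F:\tau_0)^2+\frac E{1+\nu}\big((F:\tau_1)^2+(F:\tau_2)^2\big).
\]
Write $M=\alpha\tau_0+\beta_1\tau_1+\beta_2\tau_2+\gamma\tau_3+\be_3\otimes\delta$ with $\delta\perp\be_3$. Then $|M|^2=\alpha^2+|\beta|^2+\gamma^2+|\delta|^2$ and
\begin{equation}\label{eq:bulk}
\mC_n[M]=\frac{E}{1-\nu^2}\big((1+\nu)\alpha^2+(1-\nu)|\beta|^2\big).
\end{equation}
Next, $\sum_i(e_iM:\tau)^2=|\dev\sym(M\tau)|^2$ for symmetric $\tau$. Multiplying out, and using $|\dev\tau_0|^2=1/3$, we get
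\[
|\dev\sym(M\tau_0)|^2=\frac{\alpha^2}6+\frac{|\beta|^2}2+\frac{|\delta|^2}4,\qquad
\sum_{l=1}^2|\dev\sym(M\tau_l)|^2=\alpha^2+\frac{|\beta|^2}6+\gamma^2+\frac{|\delta|^2}2.
\]
Therefore
\begin{equation}\label{eq:shear}
\sum_i\mC_n[e_iM]=\frac{E}{6(1-\nu^2)}\Big((7-5\nu)\alpha^2+(4+2\nu)|\beta|^2+6(1-\nu)\gamma^2+\tfrac32(3-\nu)|\delta|^2\Big).
\end{equation}
For $-1<\nu<1/2$, the coefficients of $\gamma^2$ and $|\delta|^2$ are smaller than that of $\alpha^2$.

Now sum over the terms of \eqref{eq:cone}. We have $\sum|M|^2=3x$, and we choose $s$ so that $\sum|\beta|^2=3xs$. Then \eqref{eq:bulk} and \eqref{eq:shear} give $q[I]\le9\kappa x/a_s$ and $\sum_iq[e_i]\le10\mu x/b_s$. Equality holds for the average over all rotations of the term with $M=\sqrt{3x}\,(\sqrt{1-s}\,\tau_0+\sqrt s\,\tau_1)$. For $s=0$ this is an average of the pairs $\frac{3x}2(P_n,\mC_n)$, and Carath\'eodory's theorem turns it into a finite sum.
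\end{proof}

\section{Geometric realization}\label{sec:real}
We now construct elements of $\cG$. Each construction has to be followed in both cell problems at once.

\subsection{Mixtures and laminates}
A \emph{material} is a triple $\fm=(\theta,K,\mA)$ with $\theta\in[0,1]$ and $K,\mA\ge0$. It is \emph{definite} if $K,\mA>0$. It \emph{dominates} another material if both its tensors are at least as large. The solid is $\fs=(1,I,\mC)$ and the void is $(0,0,0)$.

Suppose that finitely many materials fill a measurable partition of $Y$. Their \emph{mixture} has the mean solid fraction, and its tensors are given by the infima \eqref{eq:cell} with the corresponding variable coefficients. Simple laminates with an arbitrary normal also count as mixtures. A mixture is monotone in its constituents and is dominated by their mean. At definite constituents it depends continuously on them, on the partition (in measure) and on the normal. It is also \emph{continuous from above}: if the constituents converge while dominating their limits, then the mixtures converge. This follows from monotonicity and from testing with a fixed trial field.

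\begin{lemma}\label{lem:mix}
Mixtures of elements of $\cG$ belong to $\cG$. Every element of $\cG$ is a limit of definite elements of $\cG$ that dominate it. It is also a limit of triples of cells whose complement consists of finitely many disjoint closed cubes.
\end{lemma}

\begin{proof}
Let $\cG^\circ\subset\cG$ be the closure of the triples of such cells. Let $G_\eta$ be the unit cube with a concentric closed cube of side $1-\eta$ removed. Its triple $\fg_\eta$ is definite and tends to zero with $\eta$. Let $\cG_\eta$ be the closure of the mixtures of $\fs$ and $\fg_\eta$.

We use two classical facts. First, the closure of the mixtures of two definite materials is stable under mixing. This is reiterated homogenization \cite[Ch.~1--2]{Allaire}; the same sequence of geometries serves both equations. Second, divide $Y$ into congruent cubes, keep some of them solid, and tile the others with ever smaller copies of $G_\eta$. The triples of these cells converge to the corresponding mixture of $\fs$ and $\fg_\eta$. This is homogenization with isolated Lipschitz holes \cite{CSP,OSY}. Unions of such cubes approximate every measurable set, so $\cG_\eta\subset\cG^\circ$.

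Given finitely many cells, fill their voids with $\fg_\eta$. This gives elements of $\cG_\eta$ that converge from above to the triples of the cells. Their mixtures lie in $\cG_\eta$. Letting $\eta\to0$, we see that every mixture of triples of cells lies in $\cG^\circ$. In particular, $\cG=\cG^\circ$.

Now let $\fm\in\cG$ be the limit of triples $\fm_n$ of cells. Put $\fs$ on $G_\eta$ and $\fm_n$ on its complement. The mixture lies in $\cG$ and dominates both $\fm_n$ and $\fg_\eta$. It is dominated by the mean, so it differs from $\fm_n$ by $O(\eta)$. A limit point as $n\to\infty$ is a definite element of $\cG$ that dominates $\fm$ and differs from it by $O(\eta)$. This proves the second assertion. Mixtures of definite elements of $\cG$ lie in $\cG$ by continuity, and the first assertion follows by continuity from above.
\end{proof}

\begin{lemma}\label{lem:elementary}
Let $(\theta,K,\mA)\in\cG$.
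\begin{itemize}
\item[(a)] Assume $\theta<1$, and write $X=X(K)$ and $\mA=\Lambda(\mY)$. Given finitely many $m_i\ge0$ and unit vectors $n_i$, put $\gamma=1+\sum_im_i$. Then $\cG$ contains the material $(\theta',K',\Lambda(\mY'))$ with
\[
1-\theta'=\frac{1-\theta}\gamma,\qquad X(K')=\gamma X+\sum_im_iP_{n_i},\qquad
\mY'=\gamma\mY+\sum_im_i\mC_{n_i}.
\]
\item[(b)] We have $(\theta',K,\mA)\in\cG$ for all $\theta'\in[\theta,1]$.
\item[(c)] The set $\cG$ contains a material with positive definite conductivity and zero stiffness. We call it the \emph{felt}.
\end{itemize}
\end{lemma}

\begin{proof}
(a) For one direction this is the lamination formula \cite{FM}, \cite[Ch.~2]{Allaire} for layering with the solid, which takes the proportion $m_1/(1+m_1)$. It extends to degenerate materials by continuity from above. The general case follows by induction. If we start from the void, the result is a \emph{sequential laminate}, whose rank is the number of directions.

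(b) An isolated cube has the triple $(s,0,0)$, with any $s\in(0,1)$. Filling the void of a cell with this material changes only the solid fraction. Now pass to the closure.

(c) Laminating the solid with void successively in $d-1$ orthogonal directions gives a material of parallel fibres. If $t$ is their direction, its forms are $c\,(t\cdot a)^2$ and $c'(t\cdot et)^2$ with $c>0$. Layer two such materials with $t_\pm=(\be_1\pm\be_2)/\sqrt2$, in equal proportions and with normal $\be_1$. The stiffness vanishes, because the two equations $t_\pm\cdot(e\pm b\odot\be_1)t_\pm=0$ can be solved for $b$. The conductivity is
\[
\min_{r\in\R}\frac c4\big((a_1+a_2+r)^2+(a_1-a_2-r)^2\big)=\frac c2\,a_1^2.
\]
In the same way we obtain a material without stiffness that conducts along $\be_i$, for each $i$.

Put solid in $[\frac14,\frac34]^d$. Fill the rest of the prism $\{y:\frac14\le y_j\le\frac34\text{ for }j\ne i\}$ with the $i$-th of these materials, and leave the remainder void. Jensen's inequality along each prism shows that the conductivity is positive definite. A displacement that is constant on the central cube has zero energy, so the stiffness vanishes.
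\end{proof}

\subsection{Softening at fixed conductivity}
The reduction of the next lemma to the release of a single strain follows the strategy in \cite{Bogdan}. We cut the material into blocks and fill the gaps with small sliding keys. The keys are interlocked so that they can move in only one way, and this motion drives the strain to be released.

\begin{lemma}\label{lem:soft}
If $(\theta,K,\mA)\in\cG$ and $0\le\mA'\le\mA$, then $(\theta,K,\mA')\in\cG$.
\end{lemma}

\begin{proof}
In Steps 1--4 we assume that $\fm=(\theta,K,\mA)$ is definite, fix $0\ne\psi\in\Sym$, and prove that
\begin{equation}\label{eq:release}
(\theta,K,\mA_\psi)\in\cG,\qquad \mA_\psi[e]:=\min_{s\in\R}\mA[e-s\psi].
\end{equation}

\emph{Step 1. The construction.}
Choose vectors $w_l\in\R^d$, indexed by $l\in\Z^d$ modulo $3\Z^d$, in general position. By this we mean that no three of the $3^d+1$ points $0$ and $w_l$ are collinear, and that no line through two of them is parallel to a coordinate axis. Let $N$ be a multiple of $3$, let $h=1/N$, and let $Z_l=h(l+(0,1)^d)$.

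We call $Z_l$ a \emph{key of wall $i$} if $l_i\in N\Z$. A key is \emph{regular} if it belongs to only one wall. The remaining cubes are merged into the \emph{blocks} $V+z$, where $V=(h,1)^d$ and $z\in\Z^d$. Keys and blocks are the \emph{pieces}, and the faces of keys are the \emph{interfaces}.

Let $w$ equal $w_l$ on the key $Z_l$ and zero on the blocks. For $\eta\ge0$ put $v_\eta(x)=w(x)+\eta\psi\lfloor x\rfloor$, where the integer part is taken in each coordinate. This field is constant on every piece. Denote its jump across an interface $\Gamma$ by $a_\Gamma^\eta$ and the normal of $\Gamma$ by $n_\Gamma$. The jumps are periodic, and $a^0_\Gamma$ is not parallel to $n_\Gamma$.

Let $\eta>0$ be small. The \emph{core} of a piece is obtained by moving each of its faces inward by $\eta$. The \emph{slab} of $\Gamma$ is
\[
\{x+rn_\Gamma:\ x\in\Gamma,\ \operatorname{dist}(x,\partial\Gamma)>\eta,\ |r|<\eta\}.
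\]
Cores and slabs are pairwise disjoint. We fill the cores with $\fm$. We fill the slab of $\Gamma$ with the laminate of $\fm$ and the felt, in equal proportions and with normal along $a_\Gamma^\eta$. The rest is filled with felt. The stiffness in the slab is $\frac12\min_b\mA[e+b\odot a_\Gamma^\eta]$. It is at most $\mA[e]$, and it is at least $c\,(t\cdot et)^2$ for all unit vectors $t\perp a_\Gamma^\eta$.

The mixture lies in $\cG$; call its stiffness $\mA^{N,\eta}$. The local conductivity is uniformly bounded and uniformly positive, and the material equals $\fm$ outside a set of measure $O(\eta)$. Hence the solid fraction and the conductivity tend to $\theta$ and $K$ as $\eta\to0$.

Let $\tilde v_\eta(x)$ be the mean of $v_\eta$ over $x+(-\eta,\eta)^d$. This field is Lipschitz, and $\tilde v_\eta-\eta\psi x$ is periodic. Its strain is zero in the cores and $a_\Gamma^\eta\odot n_\Gamma/(2\eta)$ in the slabs, so its energy vanishes. Thus $\mA^{N,\eta}[\psi]=0$. Together with $\mA^{N,\eta}\le\mA$, this gives $\mA^{N,\eta}\le\mA_\psi$. A limit point $\mA^N$ as $\eta\to0$ therefore satisfies
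\begin{equation}\label{eq:upper}
(\theta,K,\mA^N)\in\cG,\qquad \mA^N\le\mA_\psi .
\end{equation}

For the lower bound we introduce ideal sliding interfaces. For $e\in\Sym$, let $\cU_N(e)$ be the set of fields $u$ such that $u$ is $H^1$ on every piece, $u-ex$ is periodic, and the jump of $u$ is parallel to $a^0_\Gamma$ almost everywhere on each interface $\Gamma$. With the strain taken piecewise, put
\[
\mS_N[e]=\inf_{u\in\cU_N(e)}\int_{(0,1)^d}\mA[\eps(u)].
\]
This is a quadratic form, and $\mS_N\le\mA$.

\emph{Step 2. If $u\in\cU_N(e)$ has zero strain, then $e=0$ and $u$ is the sum of a constant and a multiple of $w$.}
We first note that
\begin{equation}\label{eq:lock}
W=-W^\top,\quad W(n^\perp)\subset\R a,\quad a\notin\R n\qquad\Longrightarrow\qquad W=0.
\end{equation}
Indeed, write $Wt=(b\cdot t)a$ for $t\perp n$. Then $(b\cdot t)(a\cdot t)=t\cdot Wt=0$ on $n^\perp$, so $b\cdot t=0$ there. A skew matrix of rank at most one is zero.

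The field $u$ is a rigid motion on each piece. By \eqref{eq:lock}, all pieces have the same rotation, so $u=Wx+c(x)$ with $c$ piecewise constant. The values of $c$ on two neighbouring blocks differ by a multiple of $w_l$, for every regular key $Z_l$ between them. Two of these vectors $w_l$ are independent. Hence $c$ has the same value on all blocks, and we may take it to be zero. Periodicity gives $W=e$, so both vanish and $u$ is periodic.

Say that the key $Z_l$ has \emph{level} $\zeta$ if $u=\zeta w_l$ on it. A regular key has a level, because it is adjacent to a block. General position gives two rules.
\begin{itemize}
\item[(i)] If two adjacent keys have levels, these are equal. For $\zeta w_l-\zeta'w_{l'}$ is parallel to $w_l-w_{l'}$ only if $\zeta=\zeta'$.
\item[(ii)] If $Z_{l+\be_j}$ and $Z_{l-\be_j}$ are keys of level $\zeta$, then the key $Z_l$ has level $\zeta$. For on $Z_l$ the vector $u-\zeta w_l$ is parallel to both of the independent vectors $w_l-w_{l\pm\be_j}$.
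\end{itemize}
By (i) and periodicity, the regular keys of wall $i$ have a common level $\zeta_i$. If a key $Z_l$ of wall $i$ also belongs to wall $j\ne i$, then $Z_{l\pm\be_j}$ are keys of wall $i$ that belong to fewer walls. By (ii) and induction, all keys of wall $i$ have level $\zeta_i$. The key $Z_0$ belongs to every wall, so all $\zeta_i$ agree.

\emph{Step 3. For every $e$ there is an $s$ with $\mA^N[e]\ge\mS_N[e-s\psi]$.}
Here $N$ is fixed. Choose smooth trial fields whose energies are within $\eta$ of $\mA^{N,\eta}[e]$. Subtracting a constant and a multiple of $\tilde v_\eta$ does not change the energy. We thus obtain Lipschitz fields $u_\eta$ such that $u_\eta-e_\eta x$ is periodic for some $e_\eta\in e+\R\psi$, and
\begin{equation}\label{eq:normal}
\int_{\text{core of }V}u_\eta=0,\qquad \int_{\text{core of }Z_0}u_\eta\cdot w_0=0.
\end{equation}
Transport $u_\eta$ from each core to the whole piece by a homothety, and call the result $\hat u_\eta$. Let $\|\cdot\|$ be the sum of the $H^1$ norms over the pieces in $(0,1)^d$, and put $r_\eta=1+|e_\eta|+\|\hat u_\eta\|$. Along a subsequence, $e_\eta/r_\eta\to e_0$ and $\hat u_\eta/r_\eta\rightharpoonup u$ in $H^1$ of every piece. The traces then converge strongly in $L^2$.

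We claim that $u\in\cU_N(e_0)$. Fix $\Gamma$ and a vector $t\perp a_\Gamma^0$ with $t\cdot n_\Gamma=1$. Choose $t_\eta\to t$ with $t_\eta\perp a_\Gamma^\eta$ and $t_\eta\cdot n_\Gamma=1$. Let $\Gamma'$ be a compact subset of the relative interior of $\Gamma$. For small $\eta$, the segments $x+(-\eta,\eta)t_\eta$ with $x\in\Gamma'$ lie in the slab and join the two adjacent cores. Integration along them gives
\[
\int_{\Gamma'}\big|t_\eta\cdot\big(u_\eta(x+\eta t_\eta)-u_\eta(x-\eta t_\eta)\big)\big|^2
\le2\eta\int_{\text{slab}}\big(t_\eta\cdot\eps(u_\eta)t_\eta\big)^2\le C\eta .
\]
In the limit, the jump of $u$ is orthogonal to $t$. These vectors $t$ span $(a^0_\Gamma)^\perp$, because $a_\Gamma^0$ is not parallel to $n_\Gamma$. The claim follows.

Suppose that $r_\eta\to\infty$ along a subsequence. Then the strains of $\hat u_\eta/r_\eta$ tend to zero. By Korn's inequality the convergence is strong in $H^1$, so $|e_0|+\|u\|=1$. But Step~2 and \eqref{eq:normal} give $e_0=0$ and $u=0$. Hence $r_\eta$ is bounded. A subsequence of $\hat u_\eta$ itself then converges weakly to an element of $\cU_N(e-s\psi)$ for some $s$. Lower semicontinuity of the energy in the cores completes this step.

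\emph{Step 4. We have $\mS_N\to\mA$ as $N\to\infty$.}
In this step, constants are independent of $N$. Choose $u\in\cU_N(e)$ with energy at most $\mS_N[e]+h$. By Korn's inequality, we can subtract one global rigid motion so that $\|u\|_{H^1(V)}\le C$. The jumps are unchanged, and $u(x+z)=u(x)+F_Nz$ for $z\in\Z^d$, where $\sym F_N=e$.

Fix $i$, and let $Z_l\subset(0,1)^d$ be a regular key with $l_i=0$. Its neighbour $Z_{l+\be_i}$ lies in $V$. We claim that
\begin{equation}\label{eq:key}
\|\nabla u\|_{L^2(Z_l)}\le C\big(\|\eps(u)\|_{L^2(Z_l)}+\|\nabla u\|_{L^2(Z_{l+\be_i})}\big).
\end{equation}
The estimate is invariant under scaling, so we may assume that the cubes have side one and that $u$ has zero mean on $Z_{l+\be_i}$. Let $r$ be the rigid motion given by Korn's inequality on $Z_l$, and let $\Pi_l$ be the orthogonal projection onto $w_l^\perp$. The field $\Pi_lu$ has no jump on the common face $\Gamma$. The trace and Poincar\'e inequalities thus bound $\|\Pi_lr\|_{L^2(\Gamma)}$ by the right-hand side of \eqref{eq:key}. By \eqref{eq:lock}, $|\nabla r|\le C\|\Pi_lr\|_{L^2(\Gamma)}$. There are only finitely many vectors $w_l$, so \eqref{eq:key} follows.

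Let $x'\in(h,1)^{d-1}$ denote the coordinates other than $x_i$. The trace of $u$ from $V$ at $x_i=h$, minus its trace from $V-\be_i$ at $x_i=0$, is
\[
g_N(x')=F_N\be_i-f_N(x'),\qquad f_N(x'):=\int_h^1\partial_iu\,dx_i .
\]
Put $\Pi^N(x')=\Pi_l$, where $Z_l$ is the key between these two points. The field $\Pi_lu$ has no jump on either side of this key. Hence \eqref{eq:key} gives
\begin{equation}\label{eq:gap}
\int|\Pi^Ng_N|^2\,dx'\le h\sum_l\|\nabla u\|^2_{L^2(Z_l)}\le Ch,
\end{equation}
where the sum runs over the regular keys of wall $i$ in $(0,1)^d$.

Extend $f_N$ and $\Pi^N$ by zero to $(0,1)^{d-1}$. The functions $f_N$ are differences of traces from $V$, so they are relatively compact in $L^2$. The functions $\Pi^N$ converge weakly$^*$ to the mean of $3^{d-1}$ projections with different kernels, which is an invertible constant matrix. By \eqref{eq:gap}, $\int\Pi^Ng_N\to0$. It follows that $F_N\be_i-\int f_N\to0$.

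Doing this for every $i$ gives $F_N-\int_V\nabla u\to0$, and so $\int_V\eps(u)\to e$. Jensen's inequality yields $\liminf\mS_N[e]\ge\mA[e]$, as claimed. Since $\mA>0$, Step~3 and \eqref{eq:upper} now show that $\mA^N\to\mA_\psi$. This proves \eqref{eq:release}.

\emph{Step 5. Conclusion.}
We have $\mA-\mA_\psi=(\mA\psi)\otimes(\mA\psi)/\mA[\psi]$. Choose $n$ such that $\psi$ is not of the form $b\odot n$, and laminate $(\theta,K,\mA)$ with $(\theta,K,\mA_\psi)$ in the direction $n$. The solid fraction and the conductivity stay the same. The stiffness lies between $\mA_\psi$ and $\mA$, and hence on the segment joining them, because their difference has rank one. Both tensors are positive definite on the strains $b\odot n$, so the laminate depends continuously on the proportion in $[0,1]$. Thus the whole segment is attained.

Taking $\psi=\mA^{-1}\phi$, we can therefore subtract $\phi\otimes\phi$ from the stiffness of a definite element of $\cG$ whenever the result is nonnegative. If $\mA'>0$, we write $\mA-\mA'$ as a finite sum of such terms and subtract them one by one. The case $\mA'\ge0$ follows by closure. Finally, Lemma~\ref{lem:mix} approximates an arbitrary element of $\cG$ by definite ones that dominate it. Their stiffness can be lowered to $\mA'$, and we pass to the limit.
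\end{proof}

\subsection{Insulators in space}
In space, the general terms of \eqref{eq:cone} have a geometric meaning. They describe plates whose edges are attached to distant members of an interpenetrating family of solid bodies. Interlinked geometries were used before to produce fields that laminates cannot produce \cite{BMN}.

\begin{lemma}\label{lem:hub}
Let $d=3$, $0<\theta<1$, $(X,q)\in\cC$ and $0\le\mA_0\le q^\flat$. There are numbers $h_n\downarrow0$ and materials $(\theta,K_n,\mA_n)\in\cG$ such that $K_n/h_n\to X$ and $\mA_n/h_n\to\mA_0$.
\end{lemma}

\begin{proof}
\emph{Step 1. Reductions.}
The pairs that arise as such limits form a closed set, invariant under multiplication by positive numbers. With $(X,\mA_1)$, it contains $(X,\mA_0)$ whenever $0\le\mA_0\le\mA_1$. To see this, write $\mA_0=\mA_1^{1/2}L\mA_1^{1/2}$ with $0\le L\le1$, and use Lemma~\ref{lem:soft} to replace $\mA_n$ by $\mA_n^{1/2}L\mA_n^{1/2}$.

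Adding small multiples of the terms with $M=\be_j\otimes\be_i$ and $n\perp\be_i$, we may thus assume that $q$ is positive definite. At such forms $q^\flat$ depends continuously on $q$. Choose an orthonormal basis $t_j^1,t_j^2$ of each $n_j^\perp$. By density and scaling, we may then assume that
\[
M_jt_j^1,\ M_jt_j^2\in2\Z^3 .
\]
It remains to find a limit pair $(X,\mA_1)$ with $\mA_1\ge q^\flat$. By Lemma~\ref{lem:elementary}(b), any solid fraction below $\theta$ will do.

\emph{Step 2. The construction.}
Fix an integer $N\ge2$. Choose disjoint closed cubes $V_j\subset(0,1)^3$ of a common side $\ell$, with coordinates
\[
x=x_j+\frac\ell N(y_1t_j^1+y_2t_j^2)+\ell y_3n_j,\qquad y\in[0,N]^2\times[0,1].
\]
We identify $(y_1,y_2)$ with $y_1t_j^1+y_2t_j^2$. The boundary of $[0,N]^2$ consists of $4N$ unit edges. For the edge with midpoint $p$, let $\mathbf n_p$ be the outer normal. The \emph{terminal} $\Gamma_{j,p}\subset\partial V_j$ is the product of the middle half of this edge with $[0,1]$. Its \emph{address} is $z_{j,p}=M_jp\in\Z^3$.

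There is a bounded, connected Lipschitz domain $O\subset\R^3$ of volume less than $\theta/2$ with the following properties. The sets $\overline O+z$, $z\in\Z^3$, are pairwise disjoint, and $\overline O+z$ meets the cubes $V_j$ exactly in the terminals with address $z$. To construct it, put a thin rectangular pad on each terminal, outside $V_j$, and translate this pad by $-z_{j,p}$. Choose a small ball away from all translates of the cubes and pads. Join it to each translated pad by a polygonal arc that otherwise avoids all translates of the ball, the cubes and the pads. In dimension three, a small perturbation makes the projections of these arcs to $Y$ simple and disjoint. Thickening the arcs gives $O$.

Fill the translates of $O$ with solid. Fill $V_j$ and its translates with the laminate of solid and void that has normal $n_j$ and solid fraction $\vartheta=h/(\ell N^2)$, where $h>0$ is small. Its tensors are $\vartheta P_{n_j}$ and $\vartheta\mC_{n_j}$. Leave the rest void. The mixture lies in $\cG$; let $K$ and $\mA$ be its tensors. The thermal and elastic energies in $V_j$ are
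\begin{equation}\label{eq:boxenergy}
\frac h{N^2}\int|\nabla_y\varphi|^2\,dy\qquad\text{and}\qquad
\frac h{N^2}\int\mC_{n_j}[\eps_y(u)]\,dy,
\end{equation}
where $\nabla_y$ and $\eps_y$ are the gradient and the in-plane strain with respect to $(y_1,y_2)$. Below, $C$ is independent of $N$ and $h$, and $C_N$ is independent of $h$.

\emph{Step 3. Upper bounds.}
Choose $\chi:\R^2\to\R^2$, with Lipschitz constant independent of $N$, that equals $p$ within distance $3/10$ of each midpoint $p$ and is the identity at distance more than $1/3$ from all of them. Given $a\in\R^3$, prescribe the temperature $a\cdot z$ on $\overline O+z$, and $a\cdot M_j\chi(y_1,y_2)+a\cdot z$ on $V_j+z$. These values agree on the terminals. They extend to a Lipschitz function that differs from $a\cdot x$ by a periodic one. The map $\chi$ differs from the identity on an area $O(N)$, so \eqref{eq:boxenergy} gives
\begin{equation}\label{eq:Kupper}
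K\le h(1+C/N)X .
\end{equation}
Lemma~\ref{lem:bound} then shows that $\mA[e]\le Ch|e|^2$.

\emph{Step 4. Lower bounds.}
Fix $e$, and let $u$ be a smooth field with $u-ex$ periodic and energy $\mathcal E\le Ch$. By Korn's inequality and the trace inequality on $O$, there is a rigid motion $r(x)=b-Wx$ with $\|u-r\|_{L^2(\partial O)}\le C_N\sqrt h$. For $x\in\Gamma_{j,p}$ we have $x-z_{j,p}\in\partial O$ and $u(x)=u(x-z_{j,p})+ez_{j,p}$. With $F=e+W$, it follows that
\begin{equation}\label{eq:terminal}
\|u-r-FM_jp\|_{L^2(\Gamma_{j,p})}\le C_N\sqrt h .
\end{equation}

Let $\tau\in\Sym$ satisfy $\tau n_j=0$. There is a divergence-free plane stress $\tau^N\in L^2((0,N)^2)$ whose traction is $2\tau\mathbf n_p$ on the middle half of each unit edge and zero on the rest of the boundary, and which satisfies $\|\tau^N-\tau\|_{L^2}^2\le CN|\tau|^2$. Indeed, on each unit edge the required change of traction has zero resultant force and, by symmetry, zero moment. We solve the corresponding traction problem in the adjacent unit square and extend the solution by zero.

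Integrate by parts against $u-r$ on each slice $y_3=\text{const}$. Using \eqref{eq:terminal} and $\sum_pp\otimes\mathbf n_p=N^2P_{n_j}$, we obtain
\[
\Big|\int\tau^N:\eps_y(u)\,dy-N^2\,\tau:FM_j\Big|\le C_N\sqrt h\,|\tau|.
\]
By \eqref{eq:plate} and \eqref{eq:boxenergy}, the energy in $V_j$, divided by $h$, is at least
\[
\frac1{N^2}\int\big(2\tau^N:\eps_y(u)-\mC^{-1}[\tau^N]\big)\,dy
\ \ge\ 2\tau:FM_j-(1+CN^{-1/2})\,\mC^{-1}[\tau]-C_Nh .
\]
Here Young's inequality has absorbed the term $C_N\sqrt h\,|\tau|$. We maximize over $\tau$ and sum over $j$. The matrix $W$ is the same for all $j$, and $q[e+W]\ge q^\flat[e]$. Taking the infimum over $u$, we arrive at
\[
\mA[e]/h\ge(1+CN^{-1/2})^{-1}q^\flat[e]-C_Nh .
\]

The same argument applies to the temperature. Poincar\'e's inequality replaces Korn's, a constant replaces $r$, and a constant current orthogonal to $n_j$ replaces $\tau$. It gives
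\[
K[a]/h\ge(1+CN^{-1/2})^{-1}\sum_j|M_j^\top a|^2-C_Nh=(1+CN^{-1/2})^{-1}X[a]-C_Nh .
\]
Let first $h\to0$ and then $N\to\infty$, along subsequences. In view of \eqref{eq:Kupper}, we obtain a limit pair $(X,\mA_1)$ with $\mA_1\ge q^\flat$.
\end{proof}

\section{The attainable materials}\label{sec:results}

\subsection{The plane}
In the plane we can describe the whole temperature-dependent law, for arbitrary functions $E(T)$ and $\nu(T)$.

\begin{theorem}\label{th:plane}
Let $d=2$ and $0<\theta<1$. For a matrix $K$ and a family of tensors $\mA(T)$, the following are equivalent.
\begin{itemize}
\item[(i)] There are cells $\omega_n$ with $|\omega_n|\to\theta$, $K_{\omega_n}\to K$, and $\mA_{\omega_n}(T)\to\mA(T)$ for every $T$.
\item[(ii)] There are numbers $m_1,m_2,m_3\ge0$, unit vectors $t_1,t_2,t_3$ and a quadratic form $\mM$ on $\Sym$, all independent of $T$, such that
\begin{gather*}
\sum_{i=1}^3m_i\le\frac\theta{1-\theta},\qquad
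0\le\mM[e]\le\sum_{i=1}^3m_i(t_i\cdot et_i)^2\quad\text{for all }e\in\Sym,\\
K=I-\Big(I+\sum_{i=1}^3m_i\,t_i\otimes t_i\Big)^{-1},\qquad
\mA(T)=\Lambda_T\big(E'(T)\,\mM\big).
\end{gather*}
\end{itemize}
In particular, at each fixed temperature, (ii) describes all elements of $\cG$ with solid fraction $\theta$.
\end{theorem}

\begin{proof}
\emph{Step 1. One temperature.}
Let $(\theta,K,\mA)\in\cG$. Since $K\le\theta I$ and $\mA\le\theta\mC$, the matrix $X(K)$ is defined and $\mA=\Lambda(E'\mM)$ for a unique $\mM\ge0$. Lemmas~\ref{lem:bound} and~\ref{lem:plane} provide $m_i$ and $t_i$ with $X(K)=\sum m_it_i\otimes t_i$. They also give the upper bound on $\mM$, because $\Lambda^{-1}$ preserves order. Finally, $\sum m_i=\tr X(K)\le\theta/(1-\theta)$ by \eqref{eq:mass}.

Conversely, take data as in (ii). Apply Lemma~\ref{lem:elementary}(a) to the void, with $n_i\perp t_i$. The resulting laminate has conductivity $K$, solid fraction at most $\theta$, and stiffness at least $\Lambda(E'\mM)$. Lemma~\ref{lem:soft} and Lemma~\ref{lem:elementary}(b) give $(\theta,K,\Lambda(E'\mM))\in\cG$.

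\emph{Step 2. All temperatures.}
We use the invariance found by Cherkaev, Lurie and Milton \cite{CLM}, in the following form. Let $\omega$ be a cell with $0<|\omega|<1$, and let $\sigma$ be a symmetric divergence-free field that vanishes outside $\omega$ and has mean $\Sigma$. For $\xi\ne0$, the coefficient $\widehat\sigma(\xi)$ is a multiple of $\xi^\perp\otimes\xi^\perp$. Hence
\[
\avg{\mC(T)^{-1}[\sigma]}=\mC(T)^{-1}[\Sigma]+\avg{|\sigma-\Sigma|^2}/E'(T).
\]
Let $H_\omega[\Sigma]$ be the infimum of $\avg{|\sigma-\Sigma|^2}$ over these fields, and $+\infty$ if there are none. By the Cauchy--Schwarz inequality, $H_\omega[\Sigma]\ge(|\omega|^{-1}-1)|\Sigma|^2$. So $\mM_\omega[e]=\sup_\Sigma(2\Sigma:e-H_\omega[\Sigma])$ is a finite quadratic form that depends only on $\omega$. The complementary energy principle gives
\[
\mA_\omega(T)[e]=\sup_\Sigma\big(2\Sigma:e-\mC(T)^{-1}[\Sigma]-H_\omega[\Sigma]/E'(T)\big)
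=\Lambda_T\big(E'(T)\mM_\omega\big)[e].
\]
Consequently, if $|\omega_n|\to\theta<1$, then $\mA_{\omega_n}(T)$ converges at one temperature if and only if $\mM_{\omega_n}$ converges, and in that case it converges at every temperature. The theorem now follows from Step~1.
\end{proof}

\begin{remark}
The choice $\mM[e]=\sum m_i(t_i\cdot et_i)^2$ is a sequential laminate of rank at most three with inert mass in its pores. Thus every planar porous material can be replaced by such a laminate without changing the heat equation in \eqref{eq:model}, and the replacement is at least as stiff under every strain and at every temperature. By Lemma~\ref{lem:plane}, allowing more than three directions in (ii) does not enlarge the set. The set of admissible designs is therefore convex in the variables $\theta/(1-\theta)$, $X(K)$ and $\mM$.
\end{remark}

\subsection{Space}
The next two theorems are stated at a fixed temperature. If $\nu$ is constant, as in the experiments of \cite{DHK}, then $\mA_\omega(T)/E(T)$ does not depend on $T$, and they describe the whole temperature-dependent law.

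\begin{theorem}\label{th:insulators}
Let $d=3$, $-1<\nu<1/2$ and $0<\theta<1$. A pair $(K_0,\mA_0)$ is a limit of pairs $(K_n,\mA_n)/h_n$, with $(\theta,K_n,\mA_n)\in\cG$ and $h_n\downarrow0$, if and only if there are finitely many unit vectors $n_j$ and matrices $M_j$ with $M_jn_j=0$ such that
\[
K_0=\sum_jM_jM_j^\top,\qquad
0\le\mA_0[e]\le\min_{W=-W^\top}\sum_j\mC_{n_j}\big[(e+W)M_j\big]\quad\text{for all }e\in\Sym.
\]
\end{theorem}

\begin{proof}
Sufficiency is Lemma~\ref{lem:hub}. For necessity, Lemma~\ref{lem:bound} gives pairs $(X(K_n),q_n)\in\cC$ with $\mA_n[e]\le q_n[e+W]$ for all skew $W$. Since $K_n\to0$, we have $X(K_n)/h_n\to K_0$. The forms $q_n/h_n$ are therefore bounded. Any limit point $q$ satisfies $(K_0,q)\in\cC$ and $\mA_0\le q^\flat$.
\end{proof}

\begin{theorem}\label{th:space}
Let $d=3$ and $0<\theta<1$. Consider isotropic materials $(\theta,k_*I,\mA)$, where $k_*\ge0$ and $\mA$ has bulk modulus $\kappa_*\ge0$ and shear modulus $\mu_*\ge0$. Let $a_s$ and $b_s$ be as in \eqref{eq:ab}.
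\begin{itemize}
\item[(a)] If such a material belongs to $\cG$, then for some $s\in[0,1]$
\begin{equation}\label{eq:space}
k_*\le\frac{2\theta}{3-\theta},\qquad
\frac{\kappa_*}\kappa\le\frac{k_*}{k_*+a_s(1-k_*)},\qquad
\frac{\mu_*}\mu\le\frac{k_*}{k_*+b_s(1-k_*)}.
\end{equation}
\item[(b)] Let $0\le\nu\le3/7$. Then the material belongs to $\cG$ if and only if \eqref{eq:space} holds with $s=0$, that is, with
\[
a_0=\frac{1-\nu}{1-2\nu},\qquad b_0=\frac{10(1-\nu)}{7-5\nu}.
\]
\item[(c)] For every $\nu\in(-1,1/2)$ and $s\in[0,1]$, there is a sequence of such materials in $\cG$ with
\[
k_*\downarrow0,\qquad \kappa_*/k_*\to\kappa/a_s,\qquad \mu_*/k_*\to\mu/b_s .
\]
In particular, the description in (b) is false for every $\nu\notin[0,3/7]$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Put $x=k_*/(1-k_*)$. Inequality \eqref{eq:mass} reads $3x/2\le\theta/(1-\theta)$, which is the bound on $k_*$. Since $\mA$ and $\mC$ are isotropic, \eqref{eq:bound} remains true if we rotate $q$, and hence if we average it over all rotations. Lemma~\ref{lem:iso} gives $\mA\le\Lambda(x\mY_s)$ for some $s$. The moduli of $\Lambda(x\mY_s)$ are $\kappa x/(x+a_s)$ and $\mu x/(x+b_s)$, which proves \eqref{eq:space}.

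(b) We have $a_s\ge a_0$ if $\nu\ge0$, and $b_s\ge b_0$ if $\nu\le3/7$. So the conditions are necessary. Conversely, apply Lemma~\ref{lem:elementary}(a) to the void, with the finite sum from Lemma~\ref{lem:iso}. This gives a laminate with conductivity $k_*I$ and stiffness $\Lambda(x\mY_0)$. Its solid fraction is at most $\theta$, because $\sum m_i=3x/2\le\theta/(1-\theta)$. Lemma~\ref{lem:soft} and Lemma~\ref{lem:elementary}(b) complete the argument.

(c) Lemmas~\ref{lem:iso} and~\ref{lem:hub} give materials $(\theta/2,K_n,\mA_n)\in\cG$ with $(K_n,\mA_n)/h_n\to(I,\mY_s)$. It remains to make them exactly isotropic. Let $x_i$ and $n_i$ be the eigenvalues and orthonormal eigenvectors of $X(K_n)$, and put $\delta_i=x_i-\min_jx_j=o(h_n)$. Apply Lemma~\ref{lem:elementary}(a) with $m_i=\gamma\delta_i$, where $\gamma=(1-\sum_i\delta_i)^{-1}$. The new material has
\[
X(K_n')=\gamma\Big(\min_jx_j+\sum_i\delta_i\Big)I=h_n(1+o(1))I,
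\]
and its solid fraction is below $\theta$ for large $n$. Its stiffness is at least $\mA_n\ge(1-o(1))h_n\mY_s$. We lower the stiffness to this isotropic tensor and raise the solid fraction to $\theta$. This gives the required sequence. Finally, $a_1<a_0$ if $\nu<0$, and $b_1<b_0$ if $\nu>3/7$. In these cases the sequence for $s=1$ eventually violates the conditions in (b).
\end{proof}

\begin{remark}
The bound on $\kappa_*$ alone is the void case of the bound of Gibiansky and Torquato \cite{GT96,GT98}. The laminate in (b) is the isotropic one that attains the Hashin--Shtrikman bounds \cite{FM}. It has the least mass among all isotropic materials of conductivity $k_*$. Thus, for $0\le\nu\le3/7$, additional mass cannot buy additional stiffness at fixed conductivity. For the other Poisson's ratios it can, at least when the conductivity is small.
\end{remark}

\subsection{Power-law interpolation}
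Density methods commonly assign the stiffness $\theta^p\mC$ and the relative conductivity $\theta^r$ to an intermediate density $\theta$. Bends{\o}e and Sigmund \cite{BS} tested such laws against the bounds for composites. The theorems above decide when one microstructure realizes both laws.

\begin{corollary}
Let $d=2$, or let $d=3$ and $0\le\nu\le3/7$. Put $b=2(1-\nu)$ if $d=2$, and $b=10(1-\nu)/(7-5\nu)$ if $d=3$. For $p,r>0$, the material $(\theta,\theta^rI,\theta^p\mC)$ belongs to $\cG$ for every $\theta\in(0,1)$ if and only if
\[
r\ge\frac d{d-1}\qquad\text{and}\qquad p\ge r\max\Big\{\frac{1-\nu}{1-2\nu},\,b\Big\}.
\]
\end{corollary}

\begin{proof}
Put $a=(1-\nu)/(1-2\nu)$. For $d=2$, the average of $2x(P_n,\mC_n)$ over all directions consists of $xI$ and the isotropic tensor with moduli $E'x/2=\kappa x/a$ and $E'x/4=\mu x/b$. Averaging the bound of Theorem~\ref{th:plane} as in the preceding proof shows that this average gives the stiffest isotropic material with $X(K)=xI$. So in both dimensions, membership in $\cG$ is equivalent to
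\[
\theta^{-r}-1\ge\frac d{d-1}(\theta^{-1}-1),\qquad
\theta^{-p}-1\ge\max\{a,b\}\,(\theta^{-r}-1).
\]
For $c\ge1$, the inequality $z^\alpha-1\ge c(z-1)$ holds for all $z>1$ if and only if $\alpha\ge c$. Since $b>1$, this applies to both conditions.
\end{proof}

For $\nu=0.3$ the second condition is $p\ge7r/4$ in both dimensions. Under the assumptions of the corollary, equal exponents are never admissible.

\section{Conclusion}\label{sec:conclusion}
The spectrum of the heat flux in a porous solid determines its conductivity and bounds its whole stiffness tensor. For periodic, sealed pores, we matched this bound by constructions in three settings: all planar materials, isotropic materials in space with $0\le\nu\le3/7$, and all materials in space in the limit of small conductivity. In these settings the admissible coefficients of the homogenized design problem are known exactly.

The anisotropic closure in space at finite conductivity remains open, and so does the isotropic one for the other Poisson's ratios. We have not treated pores that exchange heat with the surrounding medium. The constructions use several length scales and rely on linear elasticity, so they mark the limits of the model and are not proposed as manufacturable designs.

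\begin{thebibliography}{99}
\bibitem{Allaire} G.~Allaire. \emph{Shape Optimization by the Homogenization Method}. Springer, New York, 2002.

\bibitem{Avellaneda} M.~Avellaneda. Optimal bounds and microgeometries for elastic two-phase composites. \emph{SIAM J. Appl. Math.}, 47:1216--1228, 1987.

\bibitem{AM} M.~Avellaneda and G.~W. Milton. Bounds on the effective elasticity tensor of composites based on two-point correlations. In \emph{Composite Material Technology}. ASME, New York, 1989.

\bibitem{BS} M.~P. Bends{\o}e and O.~Sigmund. Material interpolation schemes in topology optimization. \emph{Arch. Appl. Mech.}, 69:635--654, 1999.

\bibitem{Bogdan} P.~Bogdan. On fourteen problems in the theory of composites. arXiv:2611.29402, 2026.

\bibitem{BMN} M.~Briane, G.~W. Milton, and V.~Nesi. Change of sign of the corrector's determinant for homogenization in three-dimensional conductivity. \emph{Arch. Ration. Mech. Anal.}, 173:133--150, 2004.

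\bibitem{Chen} C.-T. Chen. A hinged honeycomb with zero bulk modulus retaining more than four-fifths of its constituent's shear modulus. arXiv:2610.11280, 2026.

\bibitem{CLM} A.~V. Cherkaev, K.~A. Lurie, and G.~W. Milton. Invariant properties of the stress in plane elasticity and equivalence classes of composites. \emph{Proc. R. Soc. Lond. A}, 438:519--529, 1992.

\bibitem{CSP} D.~Cioranescu and J.~Saint Jean Paulin. Homogenization in open sets with holes. \emph{J. Math. Anal. Appl.}, 71:590--607, 1979.

\bibitem{DHK} M.~Dambrine, H.~Harbrecht, and V.~Karnaev. Shape optimization for thermoelasticity with temperature-dependent material parameters. arXiv:2607.20332, 2026.

\bibitem{FM} G.~A. Francfort and F.~Murat. Homogenization and optimal bounds in linear elasticity. \emph{Arch. Ration. Mech. Anal.}, 94:307--334, 1986.

\bibitem{GT93} L.~V. Gibiansky and S.~Torquato. Link between the conductivity and elastic moduli of composite materials. \emph{Phys. Rev. Lett.}, 71:2927--2930, 1993.

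\bibitem{GT96} L.~V. Gibiansky and S.~Torquato. Connection between the conductivity and bulk modulus of isotropic composite materials. \emph{Proc. R. Soc. Lond. A}, 452:253--283, 1996.

\bibitem{GT98} L.~V. Gibiansky and S.~Torquato. Rigorous connection between physical properties of porous rocks. \emph{J. Geophys. Res.}, 103, 1998. doi:10.1029/98JB02340.

\bibitem{Milton84} G.~W. Milton. Correlation of the electromagnetic and elastic properties of composites and microgeometries corresponding with effective medium approximations. In \emph{Physics and Chemistry of Porous Media}, AIP Conf. Proc. 107, pages 66--77, 1984.

\bibitem{MBH} G.~W. Milton, M.~Briane, and D.~Harutyunyan. On the possible effective elasticity tensors of 2-dimensional and 3-dimensional printed materials. \emph{Math. Mech. Complex Syst.}, 5:41--94, 2017.

\bibitem{OSY} O.~A. Oleinik, A.~S. Shamaev, and G.~A. Yosifian. \emph{Mathematical Problems in Elasticity and Homogenization}. North-Holland, Amsterdam, 1992.

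\bibitem{SK} I.~Sevostianov and M.~Kachanov. Explicit cross-property correlations for anisotropic two-phase composite materials. \emph{J. Mech. Phys. Solids}, 50:253--282, 2002.

\bibitem{TA} J.~Tahmassebpur and T.~Arias. Translation method bounds for 3D isotropic conductivity--shear modulus and the search for attaining microstructures. arXiv:2611.31503, 2026.
\end{thebibliography}

\end{document}
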